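\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{LOCC convertibility of random fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether one random pure fermionic Gaussian state can be converted exactly into another by local operations and classical communication (LOCC), where the operations need not be Gaussian. For Haar-random states of the full Hilbert space, the probability of this event vanishes in large dimensions, as conjectured by Nielsen and proved by Jain, Kwan, and Michelen. For two independent uniformly distributed Gaussian states on $m+n$ modes, with $m\to\infty$ and $m/n\to c\in[0,1]$, we show that it vanishes if and only if $c=1$. For $c<1$ it converges to the probability $p(c)>0$ that an explicit Gaussian process stays positive, and for small $c$ the limiting fraction of comparable pairs exceeds $65\%$. In the same limit, catalysts and additional copies give no advantage under LOCC, whereas the parity superselection rule reduces the single-copy probability to exactly $p(c)/2$. The main tool is a deterministic criterion: for large Gaussian states with bounded, gapless single-particle entanglement spectra, normalized R\'enyi entropy gaps that are suitably bounded and uniformly positive already imply majorization.
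\end{abstract}

\section{Introduction}
Entanglement is treated as a resource because it cannot be created by local operations and classical communication. From this point of view, a state $\Psi$ is at least as entangled as a state $\tilde\Psi$ if some LOCC protocol turns $\Psi$ into $\tilde\Psi$ with certainty, written $\Psi\to\tilde\Psi$. Entanglement entropies are numerical summaries of this partial order. Nielsen~\cite{Nielsen} showed that for bipartite pure states the order is majorization of the Schmidt coefficients, and conjectured that two large Haar-random states are almost always incomparable. The conjecture was tested numerically in~\cite{CFFG} and proved by Jain, Kwan, and Michelen~\cite{JKM}, for every ratio of the subsystem dimensions. Over the Hilbert--Schmidt ensemble, therefore, the state with the larger entropy can almost never be converted into the other.

In this work, we determine the corresponding probability over the fermionic Gaussian ensemble, where the answer turns out to be different. The statistical study of this ensemble has focused on individual entanglement measures. The mean von Neumann entropy was found by Bianchi, Hackl, and Kieburg~\cite{BHK}. Huang and Wei~\cite{HW} computed the entropy variance and the mean entanglement capacity for small dimension differences, and later for all dimensions~\cite{HW2,HW3}. Our starting point is a contrast between the two second-order statistics of~\cite{HW}. The capacity, which is the variance of the entanglement energy within one state, grows linearly with the number of modes. The variance of the entropy from one state to another stays bounded. We show that this separation of scales allows R\'enyi entropies alone to decide exact single-copy convertibility. The order under Gaussian operations was studied in~\cite{SSGK}; here the local operations are general.

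The formulation is as follows. A pure fermionic Gaussian state $\Psi$ is shared between subsystems $A$ and $B$ of $m\le n$ modes, and $a=n-m$. Up to local Bogoliubov transformations, it is a product of $m$ entangled pairs of modes and $a$ unentangled modes~\cite{BR}. Its reduced density matrix has the eigenvalues
\begin{equation}\label{eq:lambda}
\lambda_s=\prod_{i=1}^m\frac{1+s_ix_i}{2},\qquad s\in\{\pm1\}^m,
\end{equation}
where $\pm\ii x_i$ are the eigenvalues of the covariance matrix restricted to $A$. For a uniformly distributed Gaussian state, the density of $1>x_1>\dots>x_m>0$ is proportional to~\cite{BHK}
\begin{equation}\label{eq:ens}
\prod_{i<j}\left(x_i^2-x_j^2\right)^2\prod_{i=1}^m\left(1-x_i^2\right)^a .
\end{equation}
A tilde always refers to the target state $\tilde\Psi$. By Nielsen's theorem and a standard characterization of majorization~\cite{MOA},
\begin{equation}\label{eq:maj}
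\Psi\to\tilde\Psi\iff\lambda\prec\tilde\lambda\iff\sum_s(\lambda_s-y)_+\le\sum_s(\tilde\lambda_s-y)_+\quad\text{for all }y>0 .
\end{equation}
We work in the limit
\begin{equation}\label{eq:lim}
m\to\infty,\qquad \frac mn\to c\in[0,1],\qquad\text{so that}\qquad \delta=\frac{2\sqrt{mn}}{m+n}\to r=\frac{2\sqrt c}{1+c},
\end{equation}
and define the scaled single-particle energies $\ep_i$ by $x_i=\tanh(\delta\ep_i)$. Let $S_\alpha=(1-\alpha)^{-1}\ln\sum_s\lambda_s^\alpha$ be the R\'enyi entropy of real order $\alpha$, so that $S=S_1$ is the von Neumann entropy. The normalized R\'enyi gaps of the two states are
\begin{equation}\label{eq:gap}
G_m(w)=\frac{S_{w/\delta}-\tilde S_{w/\delta}}{\delta w},\qquad X_m(w)=(1+|w|)\,G_m(w).
\end{equation}
The function $X_m$ extends continuously to the compact interval $[-\infty,\infty]$, over which all its minima are taken.

For $c<1$, let $\ep(\theta)=r^{-1}\artanh(r\cos\theta)$ for $0\le\theta\le\pi/2$, and let
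\begin{equation}\label{eq:h}
h_w(\theta)=(1+|w|)\,\frac{\tanh(w\ep(\theta))-r\cos\theta}{w-r}\,\frac{\sin\theta}{1-r^2\cos^2\theta}.
\end{equation}
The values at $r=0$, $w=r$, and $w=\pm\infty$ are understood as limits. With independent standard Gaussian variables $\xi_k$, define
\begin{equation}\label{eq:X}
X(w)=\frac{\sqrt2}{\pi}\sum_{k=1}^\infty\frac{\xi_k}{\sqrt k}\int_0^{\pi/2}h_w(\theta)\sin(2k\theta)\dd\theta .
\end{equation}
We will see that $X$ has a continuous version on $[-\infty,\infty]$. Our main result is the following.

\begin{proposition}\label{prop1}
Let $\Psi$ and $\tilde\Psi$ be independent states of the ensemble~\eqref{eq:ens}. The following statements hold in the limit~\eqref{eq:lim}.
\begin{enumerate}
\item[(i)] The probability $\Prob(\Psi\to\tilde\Psi)$ converges to
\begin{equation}\label{eq:p}
p(c)=\begin{cases}\Prob\big(X(w)>0\text{ for all }w\in[-\infty,\infty]\big),&c<1,\\ 0,&c=1.\end{cases}
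\end{equation}
The function $p$ is continuous on $[0,1]$, it satisfies $0<p(c)<1/2$ for $c<1$, and
\begin{equation}\label{eq:p0}
0.654<1-\sqrt{\frac{3}{8\pi}}\le2p(0)\le1-\frac1\pi\arcsin\frac13<0.892 .
\end{equation}
\item[(ii)] With probability tending to one, the following are equivalent: $\Psi\to\tilde\Psi$; $\min X_m\ge0$; and $\Psi^{\otimes k}\otimes\chi\to\tilde\Psi^{\otimes k}\otimes\chi$ for some $k\ge1$ and some finite-dimensional pure state $\chi$.
\item[(iii)] If $c<1$, then
\[
\lim_{y\to\infty}\ \lim_{m\to\infty}\Prob\big(\Psi\to\tilde\Psi\ \big|\ S-\tilde S>y\delta^2\big)=1 .
\]
\end{enumerate}
\end{proposition}

Proposition~\ref{prop1} is proved in sections~\ref{sec:unbal} and~\ref{sec:bal}. The limiting fraction of comparable pairs is $2p(c)$. Thus the analogue of Nielsen's conjecture is true for asymptotically equal subsystems, which includes the fixed dimension differences of~\cite{HW}, and false at every other ratio. Part (ii) says that catalysis~\cite{JP} is asymptotically useless in this ensemble. Part (iii) gives the small fluctuations of the von Neumann entropy an operational meaning. Since $\delta\le1$, an entropy surplus that does not grow with the system already makes exact conversion very likely.

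So far, the two subsystems have been treated as collections of qubits. Physical operations on fermions also obey the parity superselection rule. We write $\Psi\to_{\mathrm F}\tilde\Psi$ if the conversion is achieved by an LOCC protocol in which every Kraus operator is either even or odd in the Majorana operators of the acting party~\cite{DMPT}.

\begin{proposition}\label{prop2}
For independent states of the ensemble~\eqref{eq:ens}, in the limit~\eqref{eq:lim},
\[
\Prob\big(\Psi\to_{\mathrm F}\tilde\Psi\big)\to\frac{p(c)}2 .
\]
If one maximally entangled pair of modes is available as a catalyst, the limit is $p(c)$.
\end{proposition}

The proof is in section~\ref{sec:ssr}. Majorization within superselection sectors goes back to~\cite{SVC}, and catalysis under the parity rule was considered in~\cite{TTP}.

Both propositions rest on a deterministic criterion, proved in section~\ref{sec:crit}. To state it, note that~\eqref{eq:lambda} gives
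\begin{equation}\label{eq:Y}
G_m(z)=\frac{Y_m(z)-Y_m(\delta)}{z-\delta},\qquad Y_m(z)=\frac1z\sum_{i=1}^m\big(\ln\cosh(z\tilde\ep_i)-\ln\cosh(z\ep_i)\big).
\end{equation}
If all energies are at most $b$, then $G_m$ is analytic in the strip $|\Im z|<\pi/(2b)$.

\begin{proposition}\label{prop3}
Consider a sequence of pairs of pure Gaussian states with $m\to\infty$, where $x_i=\tanh(\delta\ep_i)$ and $\tilde x_i=\tanh(\delta\tilde\ep_i)$ for arbitrary scales $\delta=\delta_m\in(0,1]$. Assume that there are constants $b,\eta_0,\kappa>0$ with the following properties.
\begin{enumerate}
\item[(A1)] All $\ep_i$ and $\tilde\ep_i$ lie in $(0,b]$. For every interval $I\subset(0,\eta_0)$ of positive length, $\liminf m^{-1}\#\{i:\ep_i\in I\}>0$, and the same holds for the $\tilde\ep_i$.
\item[(A2)] The functions $G_m$ are uniformly bounded on each compact subset of $|\Im z|<\pi/(2b)$.
\item[(A3)] $\min X_m\ge\kappa$.
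\end{enumerate}
Then $\Psi\to\tilde\Psi$ for all sufficiently large $m$.
\end{proposition}

For general states, R\'enyi inequalities characterize conversion only in the presence of a catalyst~\cite{Turgut,Klimesh}. The results closest to proposition~\ref{prop3} concern high tensor powers of a fixed pair~\cite{AN,Jensen,MPST}. From them we take the idea of treating the logarithm of a Schmidt coefficient as a sum of independent variables and applying large deviation theory. For tensor powers, the R\'enyi gaps grow linearly, so estimates of exponential accuracy separate the two states. Here the factors are not identical and the gaps stay bounded, so the comparison has to be made at the level of the prefactors.

The remaining sections are arranged as follows. Section~\ref{sec:pre} collects the random matrix results that we need, and section~\ref{sec:crit} proves the criterion. The conversion probability is computed for $c<1$ in section~\ref{sec:unbal}, for $c=1$ in section~\ref{sec:bal}, and under the superselection rule in section~\ref{sec:ssr}. Appendix~\ref{app:A} contains estimates near the ends of the spectrum, and appendix~\ref{app:B} proves the bounds~\eqref{eq:p0}.

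\section{Computation of conversion probabilities}
Throughout this section, $C$ denotes a positive constant that is independent of $m$ and may change from line to line.

\subsection{Results on the fermionic Gaussian ensemble}\label{sec:pre}
The variables $x_i^2$ form a Jacobi unitary ensemble with weight $y^{-1/2}(1-y)^a$ on $[0,1]$. We use its tridiagonal model~\cite{KN,ES}. Let
\begin{equation}\label{eq:tri}
\beta_k\sim\mathrm{Beta}\left(\frac k2,\,a+\frac{k+1}2\right),\qquad J_k=\sqrt{\beta_k(1-\beta_{k+1})},\qquad k=1,\dots,2m-1,
\end{equation}
where the $\beta_k$ are independent and $\beta_{2m}=0$. Then $\pm x_1,\dots,\pm x_m$ are distributed as the eigenvalues of the symmetric tridiagonal matrix $J$ with zero diagonal and off-diagonal entries $J_k$. If $c<1$, then $a\ge n/C$. Writing $\beta_k$ as a ratio of gamma variables gives, for each fixed $q$ and uniformly in $k$,
\begin{equation}\label{eq:beta}
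\E\beta_k=\frac{k}{2k+2a+1}\le\frac m{m+n},\qquad \|\beta_k-\E\beta_k\|_{L^q}\le C_q\,\delta^2m^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:global}
Let $c<1$ and $b=\ep(0)+1$. Then $\Prob(\ep_1\le b)\to1$, and the empirical measure of the $\ep_i$ converges weakly, in probability, to an atomless measure $\mu$ with support $[0,\ep(0)]$.
\end{lemma}
\begin{proof}
By~\eqref{eq:beta} with $q=4$, we have $\max_k|\beta_k-\E\beta_k|/\delta^2\to0$ in probability. Up to uniformly vanishing errors, the entries $J_k/\delta$ are therefore bounded by $\frac12,\dots,\frac12,\frac1{\sqrt2}$. The matrix with the latter entries is the Chebyshev matrix, whose norm is at most one. Hence $x_1\le\delta(1+o(1))$ in probability, which proves the first claim.

Moreover, for $k<2m-1$ the entries $2J_k/\delta$ are uniformly close to $\varrho(k/2m)$, where
\[
\varrho(v)^2=\frac{(1+c)^2\,v\,(1-c+cv)}{(1-c+2cv)^2}
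\]
increases from $0$ to $1$ on $[0,1]$. Counting closed paths in $\operatorname{tr}(J/\delta)^{2l}$ shows that the empirical measure of the $x_i/\delta$ converges to the law of $\varrho(v)\cos\theta$, with $v$ and $\theta$ independent and uniform on $[0,1]$ and $[0,\pi/2]$. This law is atomless with support $[0,1]$.
\end{proof}

For a function $h$ on $(0,\pi/2)$, put $\hat h(k)=\int_0^{\pi/2}h(\theta)\sin(2k\theta)\dd\theta$, and define
\begin{equation}\label{eq:form}
\mathcal E(h,h^*)=\frac2{\pi^2}\sum_{k\ge1}\frac{\hat h(k)\hat h^*(k)}{k}
=\frac1{\pi^2}\int_0^{\pi/2}\!\!\int_0^{\pi/2}\ln\left|\frac{\sin(\theta+\theta')}{\sin(\theta-\theta')}\right|h(\theta)h^*(\theta')\dd\theta\dd\theta' .
\end{equation}
The kernel is strictly positive in the open square, and the covariance of the process~\eqref{eq:X} is $\mathcal E(h_w,h_{w'})$.

\begin{lemma}\label{lem:clt}
Let $c\in[0,1]$. For real polynomials $P$, the variables $\sum_iP(\tilde x_i^2/\delta^2)-\sum_iP(x_i^2/\delta^2)$ converge jointly to centered Gaussian variables with covariance $\mathcal E$, where $P$ corresponds to $h=-\frac{\mathrm d}{\mathrm d\theta}P(\cos^2\theta)$. If $c=1$, one may replace $\delta$ by $1$.
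\end{lemma}
\begin{proof}
We use the theorem of Breuer and Duits~\cite{BD}. Consider an $m$-point orthogonal polynomial ensemble, with a weight that may depend on $m$. Suppose that for each fixed integer $j$ the off-diagonal and diagonal recurrence coefficients of index $m+j$ tend to $1/4$ and $1/2$. Then the centered linear statistic of a polynomial $P$ is asymptotically Gaussian with variance $\sum_{k\ge1}kP_k^2$, where $P_k$ is the $k$th Fourier coefficient of $P((1+\cos\vartheta)/2)$.

With $d_k=2k+a-1/2$, the recurrence coefficients of our weight are
\[
\left(\frac{k(k-\frac12)(k+a)(k+a-\frac12)}{d_k^2(d_k^2-1)}\right)^{1/2}\qquad\text{and}\qquad\frac12+\frac{\frac14-a^2}{2d_k(d_k+2)} .
\]
At $k=m+j$ they equal $\frac14\delta^2(1+O(1/m))$ and $\frac12\delta^2(1+O(1/m))$, so the theorem applies to the $x_i^2/\delta^2$. Integration by parts gives $P_k=\hat h(k)/(\pi k)$. Taking the difference of two independent copies doubles the variance, and joint convergence follows by linearity.
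\end{proof}

\begin{lemma}\label{lem:poinc}
For every Lipschitz function $F$ of $\ep_1>\dots>\ep_m$,
\[
\V[F]\le\sum_{i=1}^m\frac{\E|\partial F/\partial\ep_i|^2}{\delta^2(i+2a)} .
\]
\end{lemma}
\begin{proof}
Put $x_i=\cos\theta_i$. On the convex set $0<\theta_1<\dots<\theta_m<\pi/2$, the density is proportional to $\prod_{i<j}\sin^2(\theta_j-\theta_i)\sin^2(\theta_j+\theta_i)\prod_j\sin^{2a+1}\theta_j$. The Hessian of its negative logarithm, evaluated on a vector $v$, is
\[
2\sum_{i<j}\left(\frac{(v_j-v_i)^2}{\sin^2(\theta_j-\theta_i)}+\frac{(v_j+v_i)^2}{\sin^2(\theta_j+\theta_i)}\right)+(2a+1)\sum_j\frac{v_j^2}{\sin^2\theta_j}\ \ge\ \sum_j\frac{(j+2a)v_j^2}{\sin^2\theta_j},
\]
because $\sin(\theta_j\pm\theta_i)\le2\sin\theta_j$ for $i<j$. The Brascamp--Lieb inequality~\cite{BL} bounds $\V[F]$ by the mean of the inverse Hessian form evaluated on $\nabla_\theta F$. It remains to use $\mathrm d\ep_i/\mathrm d\theta_i=-1/(\delta\sin\theta_i)$.
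\end{proof}

The last lemma concerns the two ends of the spectrum. It is proved in appendix~\ref{app:A}.

\begin{lemma}\label{lem:local}
\emph{(a)} For $w>0$, $\ \E\sum_i(1+w^2\ep_i^2)^{-1}\le\frac12+2m/w$.

\emph{(b)} $\Prob(x_m\le\delta m^{-5/8})\to1$ as $m\to\infty$.

\emph{(c)} If $m\ge n/2$ and $0<\gamma<1$, then $\E(1-x_i^2)^{\gamma/2}\le C_\gamma((i+a)/n)^\gamma$ for all $i$.
\end{lemma}

\subsection{From R\'enyi entropies to majorization}\label{sec:crit}
Here the two states are deterministic, and expectations refer to a uniformly distributed $s\in\{\pm1\}^m$. Define
\[
L=\sum_is_i\ep_i-\frac1\delta\sum_i\ln\cosh(\delta\ep_i),\qquad K(z)=\ln\E e^{zL},
\]
so that $2^m\lambda_s=e^{\delta L}$ and $K(0)=K(\delta)=0$. By~\eqref{eq:Y},
\begin{equation}\label{eq:D}
D(z):=\tilde K(z)-K(z)=z(z-\delta)G_m(z).
\end{equation}
Under the tilted measure $\Prob_w$ with density $e^{wL-K(w)}$, the $s_i$ remain independent. The variable $L$ then has mean $K'(w)$ and variance
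\[
\sigma^2=K''(w)=\sum_i\ep_i^2\sech^2(w\ep_i).
\]
In particular, $\delta^2K''(\delta)$ is the entanglement capacity. Put
\[
k_+(y)=\frac{(e^{\delta y}-1)_+}\delta,\qquad k_-(y)=\frac{(1-e^{\delta y})_+}\delta .
\]
In view of~\eqref{eq:maj}, proposition~\ref{prop3} is the case $L^*=L$, $\tilde L^*=\tilde L$ of the next lemma. The perturbed version is needed in section~\ref{sec:ssr}.

\begin{lemma}\label{lem:crit}
Assume (A1)--(A3). Let $L^*$ and $\tilde L^*$ be functions of $s$ with $\E e^{\delta L^*}=\E e^{\delta\tilde L^*}=1$ and $|L^*-L|,|\tilde L^*-\tilde L|\le\rho_m=o(m^{-1/2})$. Then, for all sufficiently large $m$ and all real $t$,
\[
\Delta^*(t):=\E k_+(\tilde L^*-t)-\E k_+(L^*-t)\ge0 .
\]
\end{lemma}
\begin{proof}
Since $k_+(y)-k_-(y)=(e^{\delta y}-1)/\delta$, the value of $\Delta^*(t)$ is unchanged if $k_+$ is replaced by $k_-$.

\emph{Step 1: the tails.} We show that there is a constant $A$ such that $\Delta^*(t)\ge0$ for $t\notin[\tilde K'(-A),\tilde K'(A)]$. Fix $\gamma=\min(\kappa,1)/10$ and $\eta=\min(\gamma/200,\eta_0/2)$, and take $m$ so large that $\rho_m\le\gamma/2$. The constants in this step do not depend on $w$ or $A$.

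By (A1), at least $m/C$ energies lie in $[\eta/2,\eta]$, so
\begin{equation}\label{eq:sig}
C^{-1}me^{-2\eta|w|}\le\sigma^2\le b^2m .
\end{equation}
The energies above $2\eta$ contribute at most $4b^2me^{-4\eta|w|}$ to $\sigma^2$. Each $s_i\ep_i$ differs from its tilted mean by at most $2\ep_i$. Hence the sum of the third absolute central moments is at most
\[
4\eta\sigma^2+8b^3me^{-4\eta|w|}\le5\eta\sigma^2\qquad\text{for }|w|\ge A,
\]
if $A$ is large. By the Berry--Esseen theorem, the distribution function of $L$ under $\Prob_w$ is within $5\eta/\sigma$ of the Gaussian one. It follows that
\begin{equation}\label{eq:window}
\sup_y\Prob_w(y\le L\le y+1)\le\frac C{1+\sigma},\qquad \Prob_w\big(|L-K'(w)|\le\gamma\big)\ge\frac1{C(1+\sigma)} .
\end{equation}
For the second bound, use Chebyshev's inequality if $\sigma\le\gamma/2$. Otherwise the Gaussian probability is at least $\gamma/(10\sigma)$, and the error is at most $10\eta/\sigma\le\gamma/(20\sigma)$. The bounds~\eqref{eq:sig} and~\eqref{eq:window} also hold for $\tilde L$.

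Let $t>\tilde K'(A)$ with $A\ge3$. If $t\ge\max L+\gamma/2$, then $\E k_+(L^*-t)=0$ and there is nothing to prove. Otherwise $t+2\gamma<\max\tilde L$, because $\max\tilde L-\max L=X_m(\infty)\ge\kappa$. There is then a $w>A$ with $\tilde K'(w)=t+2\gamma$. For $y\ge0$ we have $y\le k_+(y)$ and $k_+(y)e^{-wy}\le ye^{-y}$. Tilting both variables by this $w$ and using~\eqref{eq:window} gives
\begin{align*}
\E k_+(\tilde L^*-t)&\ge\frac\gamma2\,\Prob\big(|\tilde L-t-2\gamma|\le\gamma\big)\ge\frac{e^{\tilde K(w)-w(t+3\gamma)}}{C(1+\tilde\sigma)},\\
\E k_+(L^*-t)&\le\E k_+(L-t+\gamma/2)\le\frac{Ce^{K(w)-w(t-\gamma/2)}}{1+\sigma}.
\end{align*}
By~\eqref{eq:sig}, $(1+\sigma)/(1+\tilde\sigma)\ge e^{-\eta w}/C$. By (A3) and~\eqref{eq:D}, $D(w)\ge\kappa|w|/2$ for $|w|\ge3$. The ratio of the two bounds is thus at least
\[
C^{-1}e^{(\kappa/2-7\gamma/2-\eta)w}\ge C^{-1}e^{\kappa A/10},
\]
which exceeds one if $A$ is large.

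For $t<\tilde K'(-A)$, repeat the argument with $k_-$ and with $w<-A$ defined by $\tilde K'(w)=t-2\gamma$. The inputs are now $\min L-\min\tilde L=X_m(-\infty)\ge\kappa$, together with $k_-(y)\le|y|$ and $k_-(y)\ge1-e^{-\gamma/2}$ for $y\le-\gamma/2$.

\emph{Step 2: the bulk.} Fix $A$ as in step 1 and let $t\in[\tilde K'(-A),\tilde K'(A)]$. On $[-A-1,A+1]$, the derivative $D'$ is bounded by (A2), while $K''\ge m/C$. Hence, for large $m$, $t=K'(w)$ with $|w|\le A+1$. All estimates below are uniform in such $w$.

Let $\Delta(t)$ denote the value of $\Delta^*(t)$ for the unperturbed variables. The Laplace transform of $k_+$ is $1/(z(z-\delta))$, so
\begin{equation}\label{eq:mellin}
2\pi e^{wt-K(w)}\Delta(t)=e^{wt-K(w)}\int_{-\infty}^\infty\frac{\E e^{z(\tilde L-t)}-\E e^{z(L-t)}}{z(z-\delta)}\dd u,\qquad z=w+\ii u .
\end{equation}
Laplace inversion first gives this integral along a vertical line to the right of $\delta$. The numerator vanishes at $z=0$ and $z=\delta$. The integrand is therefore entire, and it is $O(u^{-2})$ in vertical strips, so the line can be moved to $\Re z=w$.

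Put $\varphi(u)=\E_we^{\ii u(L-t)}$ and $Q(u)=\sum_i\sin^2(u\ep_i)$. Then
\[
|\varphi(u)|^2=\prod_i\big(1-\sech^2(w\ep_i)\sin^2(u\ep_i)\big)\le e^{-Q(u)/C}.
\]
For $|u|\le u_0=\pi/(4b)$, we have $Q(u)\ge mu^2/C$ and $\ln\varphi(u)=-\sigma^2u^2/2+O(m|u|^3)$, where $\sigma^2$ is of order $m$. In this range, the integrand of~\eqref{eq:mellin}, including the prefactor, equals $\varphi(u)R(w+\ii u)$ with
\[
R(z)=\frac{e^{D(z)}-1}{z(z-\delta)}=G_m(z)\int_0^1e^{vD(z)}\dd v .
\]
By (A2) and Cauchy's estimate, $R$ and $R'$ are bounded there. By (A2) and (A3), $R(w)\ge1/C$. Rescaling $u$ by $\sigma$ and using dominated convergence shows that the range $|u|\le u_0$ contributes
\begin{equation}\label{eq:main}
\sqrt{2\pi}\,R(w)/\sigma+o(m^{-1/2}).
\end{equation}

For $|u|>u_0$, the integrand is at most $C(e^{-Q(u)/C}+e^{-\tilde Q(u)/C})/u^2$ in modulus. Fix $U>u_0$ and let $\eta'=\min(\eta_0/2,1/U)$. The energies in $[\eta'/2,\eta']$ give $Q(u)\ge m/C_U$ for $u_0\le|u|\le U$, so this range contributes an exponentially small amount.

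For $|u|>U$ we use a subadditivity argument in the spirit of Hal\'asz~\cite{Halasz}. Let $I$ be any closed interval of length $u_0$, and let $u'$ minimize $Q$ on $I$. Since $|\sin(y-y')|\le|\sin y|+|\sin y'|$,
\[
4Q(u)\ge2Q(u)+2Q(u')\ge Q(u-u')\ge m(u-u')^2/C,\qquad u\in I .
\]
Thus $\int_Ie^{-Q/C}\le Cm^{-1/2}$, and the same holds for $\tilde Q$. Summing over intervals, the range $|u|>U$ contributes at most $Cm^{-1/2}/U$. For $U$ large this is dominated by~\eqref{eq:main}, and we obtain
\begin{equation}\label{eq:margin}
\Delta(t)\ge C^{-1}m^{-1/2}e^{K(w)-wt}.
\end{equation}

Finally, $|k_+'(y)|\le e^{wy}$ if $w\ge\delta$, and $|k_-'(y)|\le e^{wy}$ if $w\le\delta$. Using the appropriate one of $k_\pm$ and the boundedness of $D(w)$, we find $|\Delta^*(t)-\Delta(t)|\le C\rho_me^{K(w)-wt}$. This is negligible compared with~\eqref{eq:margin}.
\end{proof}

\subsection{Computation for unbalanced subsystems}\label{sec:unbal}
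We start with a necessary condition that is valid for all $m$ and $n$. The function $y^\alpha/(\alpha(\alpha-1))$ is convex on $(0,\infty)$ for real $\alpha\ne0,1$. Power sums are multiplicative under tensor products, and both states have Schmidt rank $2^m$. Therefore
\begin{equation}\label{eq:nec}
\Psi\to\tilde\Psi\ \Longrightarrow\ \Psi^{\otimes k}\otimes\chi\to\tilde\Psi^{\otimes k}\otimes\chi\text{ for some }k,\chi\ \Longrightarrow\ \min X_m\ge0 .
\end{equation}

Now let $c<1$. We first prove that $X_m$ converges in distribution to $X$ in $C[-\infty,\infty]$. By lemma~\ref{lem:global}, we may replace each energy by its minimum with $b$ in~\eqref{eq:Y}. For $g\in C^1[0,b]$, put
\[
Z_m[g]=\sum_ig(\tilde\ep_i\wedge b)-\sum_ig(\ep_i\wedge b).
\]
This variable has mean zero. Since $\delta^2a\ge m/C$, lemma~\ref{lem:poinc} gives
\begin{equation}\label{eq:var}
\E|Z_m[g]|^2\le\frac Cm\,\E\sum_i|g'(\ep_i)|^2\,1_{\ep_i<b}.
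\end{equation}

\emph{Finite-dimensional distributions.} For a polynomial $P$, the functions $P(\tanh^2(\delta\ep)/\delta^2)$ converge in $C^1[0,b]$ to a function $g_P$. Its derivative is a fixed continuous function, positive on $(0,b]$, times an arbitrary polynomial in a strictly increasing function of $\ep$. Such derivatives are dense in $L^2(\mu+\mu_0)$, where $\mu_0$ is the law of $\ep(\theta)$ for uniform $\theta$, because neither measure has an atom at zero.

If $g$ is replaced by $g_P$, then by~\eqref{eq:var} and lemma~\ref{lem:global} the mean square error is asymptotically at most $C\|g'-g_P'\|^2_{L^2(\mu)}$. By Parseval's identity, the error measured in the form $\mathcal E$ is at most $C\|g'-g_P'\|^2_{L^2(\mu_0)}$. Lemma~\ref{lem:clt} therefore extends to all $Z_m[g]$, with $h=-\frac{\mathrm d}{\mathrm d\theta}g(\ep(\theta))$. By~\eqref{eq:Y}, $X_m(w)=Z_m[g]$ with
\[
g'(\ep)=(1+|w|)\,\frac{\tanh(w\ep)-\tanh(\delta\ep)}{w-\delta},
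\]
and~\eqref{eq:var} allows us to replace $\delta$ by $r$. The corresponding function $h$ is~\eqref{eq:h}.

\emph{Tightness.} We have $Y_m(z)=Z_m[g]$ with $g'(\ep)=\tanh(z\ep)$. By~\eqref{eq:var}, $\E|Y_m(z)|^2$ is bounded locally uniformly in the strip $|\Im z|<\pi/(2b)$. Cauchy's formula then gives
\begin{equation}\label{eq:strip}
\E\sup_{z\in\mathcal K}\big(|Y_m(z)|+|G_m(z)|+|G_m'(z)|\big)\le C_{\mathcal K}
\end{equation}
for every compact subset $\mathcal K$ of the strip.

It remains to control large $|w|$, and we may take $w>0$ because $Y_m$ is odd. We have $Y_m'(w)=Z_m[g]$ with $g'(\ep)=\ep\sech^2(w\ep)$, and $g'(\ep)^2\le Cw^{-2}(1+w^2\ep^2)^{-1}$. By~\eqref{eq:var} and lemma~\ref{lem:local}(a),
\[
\E|Y_m'(w)|\le C\big(w^{-1}m^{-1/2}+w^{-3/2}\big).
\]
For $w\ge m^2$, the deterministic bound $|Y_m(w)-Y_m(\infty)|\le(m\ln2)/w\le1/m$ applies. Integrating the derivative over $[A,m^2]$ gives
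\[
\limsup_{m\to\infty}\ \E\sup_{w\ge A}|Y_m(w)-Y_m(\infty)|\le CA^{-1/2}.
\]
Together with~\eqref{eq:Y} and~\eqref{eq:strip}, this proves tightness. Hence $X$ has a continuous version, and $X_m$ converges to it in distribution.

\emph{The minimum of the limit.} Let $\xi=X(r)/\sqrt{\V[X(r)]}$, and write $X(w)=\ell(w)\xi+X^\perp(w)$ with $X^\perp$ independent of $\xi$. All the functions $h_w$ are positive on $(0,\pi/2)$, and so is the kernel in~\eqref{eq:form}. Thus $\ell$ is a positive continuous function on $[-\infty,\infty]$. The variable $T=\max_w(-X^\perp(w)/\ell(w))$ is finite and independent of $\xi$, and
\begin{equation}\label{eq:T}
\min X>0\iff\xi>T,\qquad\min X=0\iff\xi=T .
\end{equation}
Consequently $\Prob(\min X=0)=0$ and $p(c)>0$. Since $X^\perp(r)=0$, we have $T\ge0$. Since $h_\infty$ is not proportional to $h_r$, we have $\Prob(T>0)>0$. Hence $p(c)<1/2$.

\emph{Application of the criterion.} Fix $\kappa,\zeta>0$, and exhaust the strip by compact sets $\mathcal K_j$. By~\eqref{eq:strip}, there are constants $B_j$ such that $\sup_{\mathcal K_j}|G_m|\le B_j$ for all $j$, except on an event of probability at most $\zeta$. By lemma~\ref{lem:global}, there is a deterministic sequence $\zeta_m\to0$ such that, with probability tending to one, all energies are at most $b$ and both empirical measures are within L\'evy distance $\zeta_m$ of $\mu$.

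For large $m$, every pair with these properties and with $\min X_m\ge\kappa$ is convertible. Otherwise a sequence of counterexamples would satisfy (A1)--(A3) and contradict proposition~\ref{prop3}. Hence
\[
\limsup_{m\to\infty}\Prob\big(\min X_m\ge0,\ \Psi\not\to\tilde\Psi\big)\le\zeta+\Prob(0\le\min X\le\kappa),
\]
and the right side tends to zero with $\zeta$ and $\kappa$. Together with~\eqref{eq:nec}, this proves~\eqref{eq:p} and part (ii) of proposition~\ref{prop1} for $c<1$.

Finally, $X_m(\delta)=(1+\delta)(S-\tilde S)/\delta^2$. By~\eqref{eq:T}, the inner limit in part (iii) equals $\Prob(\xi>T\mid\xi>y')$, where $y'$ is a fixed positive multiple of $y$. This is at least $\Prob(T\le y')$, which tends to one.

\subsection{Computation for balanced subsystems}\label{sec:bal}
Let $c=1$. By~\eqref{eq:nec}, both~\eqref{eq:p} and part (ii) follow once we show that $\Prob(\min X_m\ge0)\to0$. As in~\cite{JKM}, we exhibit arbitrarily many almost independent monotones. In the present ensemble they are the R\'enyi entropies of small order.

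Write $x=\tanh\eta$ and $\omega=\sqrt{1-x^2}=\sech\eta$. For $0<\alpha<1/2$, put $f_\alpha(\eta)=\ln\cosh\eta-\alpha^{-1}\ln\cosh(\alpha\eta)$. The condition $\min X_m\ge0$ implies
\[
H_\alpha:=\sum_if_\alpha(\tilde\eta_i)-\sum_if_\alpha(\eta_i)=\frac{1-\alpha}\alpha\big(S_\alpha-\tilde S_\alpha\big)\ge0 .
\]
We have $0\le f_\alpha'=\tanh\eta-\tanh(\alpha\eta)\le2\omega^{2\alpha}$. Thus $f_\alpha'/\omega^\alpha$ is a continuous function of $x\in[0,1]$ that vanishes at both endpoints. Approximate it first by a function supported inside $(0,1)$, and then apply the Weierstrass theorem. For any $\zeta>0$, this gives a polynomial $P$ with
\[
\Big|f_\alpha'-\frac{\mathrm d}{\mathrm d\eta}P(x^2)\Big|=\big|f_\alpha'-2x\omega^2P'(x^2)\big|\le\zeta\omega^\alpha .
\]
By lemmas~\ref{lem:poinc} and~\ref{lem:local}(c), replacing $f_\alpha$ by $P(x^2)$ in $H_\alpha$ causes a mean square error of at most
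\[
C\zeta^2\sum_{i=1}^m\frac{\E\omega_i^{2\alpha}}{i+2a}\le C_\alpha\zeta^2n^{-2\alpha}\sum_{i=1}^m(i+a)^{2\alpha-1}\le C_\alpha\zeta^2 .
\]
With $x=\cos\theta$, the error in the function $h$ is at most $\zeta\sin^{\alpha-1}\theta$. The sine coefficients of $\sin^{\alpha-1}\theta$ are $O(k^{-\alpha})$ and the kernel in~\eqref{eq:form} is positive, so the error measured in $\mathcal E$ is also at most $C_\alpha\zeta^2$. By lemma~\ref{lem:clt}, the $H_\alpha$ converge jointly to centered Gaussian variables with covariance $\mathcal E(h^\alpha,h^{\alpha'})$, where
\[
h^\alpha(\theta)=\frac{\cos\theta-\tanh(\alpha\artanh\cos\theta)}{\sin\theta}.
\]

As $\alpha\downarrow0$, the function $h^\alpha$ increases to $\cot\theta$. For each $k$, dominated convergence gives
\[
\hat h^\alpha(k)\to\int_0^{\pi/2}\cot\theta\,\sin(2k\theta)\dd\theta=\frac\pi2 .
\]
Each coordinate of the vector $(\hat h^\alpha(k)/\sqrt k)_{k\ge1}$ thus stays bounded, whereas its $\ell^2$ norm diverges. The corresponding unit vectors converge weakly to zero. For any $N$, we can therefore choose $\alpha_1,\dots,\alpha_N$ successively so that all limiting pairwise correlations are as small as we wish. It follows that $\limsup\Prob(\min X_m\ge0)\le2^{-N}$ for every $N$, as required.

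The limit~\eqref{eq:p} now holds along every sequence~\eqref{eq:lim}, and this forces $p$ to be continuous. Indeed, if $c_j\to c$, choose $m_j\ge j$ and $n_j$ such that $m_j/n_j$ is within $1/j$ of $c_j$ and the conversion probability is within $1/j$ of $p(c_j)$. Then $p(c_j)\to p(c)$. With the bounds of appendix~\ref{app:B}, proposition~\ref{prop1} is proved.

\subsection{Computation under the superselection rule}\label{sec:ssr}
Let $\Gamma_A$ be the parity operator of $A$. Under the Jordan--Wigner map, an odd operator of $B$ acquires a factor $\Gamma_A$, which is an even local unitary. The protocols allowed in $\to_{\mathrm F}$ are thus the ordinary LOCC protocols whose Kraus operators have definite parity. In particular, the first claim of proposition~\ref{prop2} is immediate for $c=1$, and in proving it we assume $c<1$.

On either side, the Schmidt vector labelled by $s$ has parity $\prod_is_i$, up to a sign that does not depend on $s$. Hence
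\[
|\langle\Gamma_A\rangle|=\Pi:=\prod_{i=1}^mx_i .
\]
If $\{E_j\}$ is a local measurement with operators of definite parity, then $E_j^\dagger\Gamma_AE_j=\pm E_j^\dagger E_j\Gamma_A$, and so $|\langle\Gamma_A\rangle|\le\sum_j|\langle E_j^\dagger\Gamma_AE_j\rangle|$. The quantity $|\langle\Gamma_A\rangle|$ therefore cannot decrease on average, and
\begin{equation}\label{eq:necF}
\Psi\to_{\mathrm F}\tilde\Psi\ \Longrightarrow\ \min X_m\ge0\ \text{ and }\ \Pi\le\tilde\Pi .
\end{equation}

\emph{Sufficiency.} We show that the converse of~\eqref{eq:necF} holds with probability tending to one. Let $\lambda^\pm$ be the decreasingly ordered vector of the $\lambda_s$ with $\prod_is_i=\pm1$. Its total mass is $(1\pm\Pi)/2$.

Fix one of the two sectors, and let $s^*$ be obtained from $s$ by flipping $s_m$ if this is needed to enter it. Then $s^*$ is uniform on the sector. The variable
\[
L^*(s)=L(s^*)-\delta^{-1}\ln(1\pm\Pi)
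\]
describes the normalized vector $\lambda^\pm$ in the same way as $L$ describes $\lambda$. Since $\Pi\le x_m\le\delta\ep_m$, lemma~\ref{lem:local}(b) gives $|L^*-L|\le Cm^{-5/8}$ with probability tending to one. We may therefore repeat the application of the criterion in section~\ref{sec:unbal}, with lemma~\ref{lem:crit} in place of proposition~\ref{prop3}. Outside an event of vanishing probability, $\min X_m\ge0$ implies that each normalized sector of $\lambda$ is majorized by each normalized sector of $\tilde\lambda$.

Suppose in addition that $\Pi\le\tilde\Pi$, and put
\[
q=\tfrac12(1+\Pi/\tilde\Pi),\qquad\nu^\pm=q\tilde\lambda^\pm+(1-q)\tilde\lambda^\mp .
\]
The vectors $\nu^\pm$ and $\lambda^\pm$ have the same mass. Partial sums of ordered vectors add, so $\lambda^\pm\prec\nu^\pm$. Hence $\lambda^\pm$ is a convex combination of permutations of $\nu^\pm$~\cite{MOA}. Combining the two sectors, we obtain $\lambda_s=\sum_jp_j\tilde\lambda_{\pi_j(s)}$ for probabilities $p_j$ and permutations $\pi_j$, each of which either preserves both sectors or exchanges them.

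Let $|A_s\rangle$ and $|B_s\rangle$ be the Schmidt vectors of $\Psi$. The operators
\[
E_j=\sum_s\sqrt{p_j\tilde\lambda_{\pi_j(s)}/\lambda_s}\;|\tilde A_{\pi_j(s)}\rangle\langle A_s|
\]
have definite parity and form a measurement on $A$. After outcome $j$, the second party maps $|B_s\rangle$ to $|\tilde B_{\pi_j(s)}\rangle$. This map extends to a unitary of definite parity, because both families contain $2^{m-1}$ vectors of each parity. The resulting state is $\tilde\Psi$. We conclude that
\begin{equation}\label{eq:PF}
\Prob(\Psi\to_{\mathrm F}\tilde\Psi)=\Prob\big(\min X_m\ge0,\ \Pi\le\tilde\Pi\big)+o(1).
\end{equation}

\emph{Asymptotic independence.} In the model~\eqref{eq:tri}, we have $\Pi^2=|\det J|=\prod_{k\text{ odd}}J_k^2$, so
\[
\ln\Pi^2=\sum_{k\text{ odd}}\ln\beta_k+\sum_{k\text{ even}}\ln(1-\beta_k).
\]
The $l$th cumulant of the logarithm of a $\mathrm{Beta}(y,y')$ variable is $\psi_{l-1}(y)-\psi_{l-1}(y+y')$, where $\psi_j$ is the polygamma function. Thus the $k$th term has variance at most $C/k$ and fourth central moment at most $C/k^2$. For odd $k$, its variance is at least $\psi_1(k/2)-\psi_1(k)\ge1/(Ck)$.

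Let $M$ be the sum of the terms with $k\le k_0=\lfloor m/\ln m\rfloor$. By Lyapunov's theorem, $M$ is asymptotically Gaussian with variance of order $\ln m$. The remaining terms have total variance $O(\ln\ln m)$. With probability tending to one, $\tilde\Pi-\Pi$ therefore has the same sign as the symmetric variable $\tilde M-M$.

On the other hand, $F=\operatorname{tr}(J/\delta)^{2l}$ is a polynomial in the $J_k^2/\delta^2$, and each $\beta_k$ enters a bounded number of its monomials. By~\eqref{eq:beta}, resampling one $\beta_k$ changes $F$ by $O(m^{-1/2})$ in $L^2$. The Efron--Stein inequality gives
\[
\E\big|F-\E[F\mid\beta_k,\,k>k_0]\big|^2\le Ck_0/m\to0 .
\]
Polynomial statistics are thus asymptotically independent of the sign of $\tilde M-M$. By the approximation and tightness arguments of section~\ref{sec:unbal}, so is the process $X_m$. The right side of~\eqref{eq:PF} therefore tends to $p(c)/2$.

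Finally, adjoin a maximally entangled pair of modes, which has $x=0$. Both sectors of the initial state then equal $\lambda/2$, and both sectors of the target equal $\tilde\lambda/2$. The above protocol with $q=1$ works whenever $\lambda\prec\tilde\lambda$. By proposition~\ref{prop1}(i) and (ii), the limiting probability is $p(c)$ for every $c\in[0,1]$. This proves proposition~\ref{prop2}.

\section{Conclusion}
We have determined the limiting probability that one random pure fermionic Gaussian state can be converted into another by LOCC, for every limiting ratio of the subsystem sizes. In contrast to the Hilbert--Schmidt ensemble, it is positive unless the subsystems are asymptotically equal, and the parity superselection rule halves it. The reason is that the $2^m$ majorization inequalities reduce to inequalities between R\'enyi entropies, whose fluctuations form a continuous Gaussian process on a compact interval. We have not found a closed form for $p(c)$ or the rate of decay at $c=1$, and we have not treated the ensemble with a fixed particle number.

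\appendix
\section{Estimates near the ends of the spectrum}\label{app:A}
Here we prove lemma~\ref{lem:local}. For $t\notin[-1,0]$, the function $v(x)=x(1-x^2)/(x^2+t)$ vanishes at $0$ and $1$. Integration by parts against the symmetrized density~\eqref{eq:ens} gives
\[
\E\Bigg[\sum_iv'(x_i)+2\sum_{i\ne j}\frac{x_iv(x_i)-x_jv(x_j)}{x_i^2-x_j^2}-2a\sum_i\frac{x_iv(x_i)}{1-x_i^2}\Bigg]=0 .
\]
With $R_i=1/(x_i^2+t)$, the three summands are $(1+t)(2tR_i^2-R_i)-1$, $\ t(1+t)R_iR_j-1$, and $1-tR_i$. For $R=\sum_iR_i$, this yields
\[
\E\big[2t(1+t)R^2+(2at-1-t)R\big]=m(2n-1).
\]
For $\tau>0$, define
\[
U(\tau)=\sum_i\frac{\tau^2}{\tau^2+x_i^2},\qquad V(\tau)=\sum_i\frac{\tau^2}{\tau^2+1-x_i^2}.
\]
The choices $t=\tau^2$ and $t=-1-\tau^2$ give
\begin{align}
\E\big[(1+\tau^2)(2U^2-U)+2a\tau^2U\big]&=m(2n-1)\tau^2,\label{eq:U}\\
\E\big[2(1+\tau^2)(V^2+aV)-\tau^2V\big]&=m(2n-1)\tau^2.\label{eq:V}
\end{align}
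The ensemble is determinantal with a symmetric kernel. Hence every linear statistic whose summands lie in $[0,1]$ has variance at most its mean. We also use $m\le\delta\sqrt{mn}\le2m$.

(a) By~\eqref{eq:U} and Jensen's inequality, $u=\E U$ satisfies $2u^2-u\le2mn\tau^2$, so
\begin{equation}\label{eq:Uup}
\E U(\tau)\le\tfrac12+\tau\sqrt{mn}.
\end{equation}
Take $\tau=\delta/w$ and use $x_i\le\delta\ep_i$.

(b) Take $\tau=\delta m^{-3/4}$, so that $a\tau^2\to0$ and $mn\tau^2\ge m^{1/2}$. Inserting $\E U^2\le u^2+u$ into~\eqref{eq:U} gives $u\ge m^{1/4}/2$ for large $m$. By Chebyshev's inequality, $U(\tau)\ge m^{1/4}/4$ with probability tending to one. If $x_m>\tau'=\delta m^{-5/8}$, then $U(\tau)\le2m^{-1/4}U(\tau')$. By~\eqref{eq:Uup}, the right side has mean $O(m^{1/8})$. The claim follows from Markov's inequality.

(c) Since $V\le m$, equation~\eqref{eq:V} gives $\E V(\tau)\le n\tau$ for all $\tau>0$. For $\tau\le1$ it also gives $4\E V(\E V+a+1)\ge mn\tau^2$. As $m\ge n/2$, we obtain
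\[
\E V(\tau)\ge n\tau/16\qquad\text{for }(a+1)/n\le\tau\le1 .
\]
Let $N$ be the number of indices $i$ with $\omega_i=\sqrt{1-x_i^2}\le64\tau$. Then $V(\tau)\le N+2\cdot64^{-2}V(64\tau)$, so $\E N\ge n\tau/32$. For $64(i+a)/n\le\tau\le1$, Chebyshev's inequality yields
\[
\Prob(\omega_i>64\tau)=\Prob(N<i)\le\frac4{\E N}\le\frac{128}{n\tau}.
\]
Since $\omega_i\le1$, it follows that $\Prob(\omega_i>y)\le C(i+a)/(ny)$ for all $y>0$. Integrating this tail bound proves (c).

\section{Bounds on $p(0)$}\label{app:B}
Let $c=0$, so that $r=0$ and $\ep(\theta)=\cos\theta$. For functions on $[0,1]$, use the inner product $\langle f,g\rangle=\int_0^1fg\sqrt{1-x^2}\dd x$, and associate with $f$ the function $h(\theta)=f(\cos\theta)\sin\theta$. Then $\hat h(1)=2\langle f,x\rangle$ and $\sum_k\hat h(k)^2=\frac\pi4\|f\|^2$. With $f_w(x)=(1+|w|)\tanh(wx)/w$, the process~\eqref{eq:X} becomes
\[
X(w)=\frac{2\sqrt2}\pi\big(\langle f_w,x\rangle\xi_1+W[f_w]\big),\qquad W[f]=\frac12\sum_{k\ge2}\frac{\xi_k\hat h(k)}{\sqrt k},\qquad\E W[f]^2\le\frac\pi{32}\|f\|^2 .
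\]

\emph{Upper bound.} We have $f_0=x$, so $X(0)$ is a positive multiple of $\xi_1$. We also have $f_\infty=1$, for which $|\hat h(k)|=2k/(4k^2-1)$. Since $\sum_k4k/(4k^2-1)^2=1/2$, the correlation of $X(0)$ and $X(\infty)$ is $\sqrt{8/9}$. They have opposite signs with probability $\pi^{-1}\arcsin(1/3)$.

\emph{Lower bound.} For finite $w$, the function $f=f_w$ is increasing and concave, and $f(0)=0$. Thus
\[
f(x)=f'(1)\,x-\int_0^1\min(x,t)f''(t)\dd t
\]
shows that $f/\langle f,x\rangle$ is an average of the functions
\[
v_t(x)=\frac{\min(x,t)}{B(t)},\qquad B(t)=\langle\min(x,t),x\rangle,\qquad0<t\le1 .
\]
We bound the length of the curve $t\mapsto v_t$. We have $B'=(1-t^2)^{3/2}/3$ and $B=I_1+tB'$, where
\[
I_1=\int_0^tx^2\sqrt{1-x^2}\dd x\le\frac{t^3}3 .
\]
Also $I_2=\int_t^1\sqrt{1-x^2}\dd x\le B'/t$. Comparing derivatives and using $1-2t^2\le(1-t^2)^2$ shows that $B\ge t\sqrt{1-t^2}/3$. Therefore
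\[
\|\partial_tv_t\|^2=\frac{B'^2I_1+I_1^2I_2}{B^4}\le\frac{I_1B'}{tB^3}\le\frac3t .
\]
The process $t\mapsto W[v_t]$ consequently has an absolutely continuous version. The closure of its range is an interval $\mathcal I$, independent of $\xi_1$, whose mean length satisfies
\[
\E|\mathcal I|\le\sqrt{\frac2\pi}\sqrt{\frac\pi{32}}\int_0^1\sqrt{\frac3t}\dd t=\frac{\sqrt3}2 .
\]
Almost surely, $W[f_w]/\langle f_w,x\rangle\in\mathcal I$ for all rational $w$, and by continuity for all $w\in[-\infty,\infty]$. Hence $X$ has no zero unless $-\xi_1\in\mathcal I$. By symmetry, $X$ has no zero with probability $2p(0)$, and so
\[
1-2p(0)\le\frac{\E|\mathcal I|}{\sqrt{2\pi}}\le\sqrt{\frac3{8\pi}} .
\]

\end{document}
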